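# Sharp convergence angles of triangular splitting iteration methods for complex symmetric and non-Hermitian positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear systems whose field of values lies in a sector and excludes the origin, we determine how wide the sector may be if a triangular splitting with $n$ diagonal blocks is always to converge. For the Gauss–Seidel method the critical opening is exactly $\pi/n$. Beyond it there are complex symmetric matrices for which neither reordering nor any choice of real step lengths restores convergence. We obtain the exact critical opening of the successive overrelaxation (SOR) method for every $\omega\in(0,2)$, which is a sharp non-Hermitian form of the Ostrowski–Reich theorem. For Hermitian diagonal blocks we also find the sharp range of $\omega$ and an explicit convergence rate. For the symmetric SOR method with fixed $\omega$, the critical opening is asymptotic to $2\sqrt{(2-\omega)/(\omega n)}$ as $n\to\infty$.

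**Keywords** Complex symmetric linear systems · Triangular splitting · Ostrowski–Reich theorem · Field of values · Multiplicative Schwarz method

**Mathematics Subject Classification** 65F10 · 15A60 · 65N55

## 1 Introduction

We are concerned with the iterative solution of

$$Ax=b,\tag{1}$$

where the field of values $F(A)=\{x^*Ax:\|x\|_2=1\}$ does not contain the origin. The opening of the smallest closed sector with vertex $0$ containing $F(A)$ is called the *field angle* and is denoted by $\angle A\in[0,\pi)$.

The leading example is the complex symmetric matrix $A=W+iT$ with real symmetric positive definite $W$ and $T$, for which $\angle A<\pi/2$. Such matrices come from damped vibrations, complex shifted elliptic equations and implicit time stepping [3]. Every real matrix with positive definite symmetric part is another example.

Many splittings have been designed for these systems. Bai et al. introduced the Hermitian and skew-Hermitian splitting method [4] and a modification for $W+iT$ [3]. Axelsson and Kucherov [1] and Bai [2] worked with transformed real forms, and Hezari et al. [9] applied a block SOR method to such a form. Huang et al. [10] then obtained the convergence factor of the two-step method of Salkuyeh and Siahkolaei [16] in real arithmetic. With $x=u+iv$ and $b=p+iq$, their method reads as follows.

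**The preconditioned triangular splitting (PTS) iteration method** (see [10]) For parameters $\alpha,\beta>0$ and $k=0,1,\dots$, solve

$$\begin{cases}(\alpha W+T)u^{(k+1)}=(\alpha T-W)v^{(k)}+\alpha p+q,\\ (\beta T+W)v^{(k+1)}=(\beta W-T)u^{(k+1)}+q-\beta p.\end{cases}\tag{2}$$

For $\alpha=\beta=1$ this is the Gauss–Seidel method with two blocks, applied to a matrix of field angle less than $\pi/2$, and it converges. Its cost lies in two large inner solves. A finer triangular splitting would remove them, so one is led to ask how many blocks a given field angle permits.

For $\angle A=0$ the answer is the theorem of Reich [15] and Ostrowski [13]: SOR converges for any number of blocks and all $0<\omega<2$. Extensions to non-Hermitian matrices were given by Ortega and Plemmons [12], Wang and Bai [18], and Zhang and Benzi [22], among others. They impose additional definiteness conditions on matrices built from the splitting. Young's exact theory [21] needs a consistent ordering. For multiplicative Schwarz methods, Cai and Widlund [7] treat the non-Hermitian part as a lower order perturbation. Xie et al. [19] recently used phase conditions to construct iterations for equations of feedback type. To our knowledge, the sharp condition on the field angle for a general number of blocks has not been found.

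In this work we find it. Let $n\ge2$ be the number of blocks, whose sizes are arbitrary, and let $0<\omega<2$. Put $g=(2-\omega)/\omega$ and

$$\Theta_n(\omega)=\begin{cases}\arctan\big(g\tan\frac{\pi}{n}\big),&0<\omega\le1,\\[2pt] 2\arctan\big(g\tan\frac{\pi}{2n}\big),&1\le\omega<2,\end{cases}\tag{3}$$

where the first expression means $\pi/2$ when $n=2$. We prove that SOR converges whenever $\angle A<\Theta_n(\omega)$, and that no larger angle has this property. In particular, the critical angle of the Gauss–Seidel method is $\pi/n$. Thus two blocks are the most that the whole class $W,T\succ0$ allows. We also prove that a symmetric sweep changes the order of the critical angle: for fixed $\omega$ and large $n$, it rises from about $\pi g/n$ to about $2\sqrt{g/n}$.

The paper is arranged as follows. Section 2 describes the SOR eigenvalues that are possible for a prescribed field of values. Section 3 derives the critical angle. Section 4 treats Hermitian diagonal blocks and gives a convergence rate. Section 5 deals with symmetric sweeps. Section 6 returns to the PTS method, and Sect. 7 contains concluding remarks.

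Throughout, $\rho(\cdot)$ is the spectral radius, $\preceq$ is the positive semidefinite order, $\mathbf 1$ is the vector of ones, and $\|x\|_H=(x^*Hx)^{1/2}$.

## 2 The triangular splitting iteration methods and their eigenvalues

In this section we fix the methods and reduce the SOR eigenvalue problem to one scalar equation.

Write $A=D+L+U$, where $D$ is block diagonal with $n$ blocks, and $L$ and $U$ are strictly block lower and upper triangular. Since $0\notin F(A)$, both $A$ and $D$ are nonsingular.

**The SOR iteration method** With $M=D/\omega+L$, compute

$$x^{(k+1)}=x^{(k)}+M^{-1}(b-Ax^{(k)}).$$

Its iteration matrix is $\mathcal L_\omega=I-M^{-1}A$. The symmetric SOR (SSOR) method adds a backward sweep, and its iteration matrix is $\mathcal S_\omega=(I-(D/\omega+U)^{-1}A)\mathcal L_\omega$. Neither matrix has the eigenvalue $1$.

Multiplying $A$ by a nonzero scalar does not change these matrices. Hence $\angle A\le2\arctan\tau$ allows us to assume that

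$$A=H+iS,\qquad H\succ0,\qquad -\tau H\preceq S\preceq\tau H.\tag{4}$$

**Remark 2.1** The matrices $H+isS$, $0\le s\le1$, all satisfy (4). For $s=0$, the SOR, SSOR and relaxed multiplicative Schwarz methods converge for $0<\omega<2$ [20,21]. The spectral radius is continuous in $s$. To prove convergence, it therefore suffices to exclude eigenvalues of modulus one along this path.

**Remark 2.2** Let $P=\frac12\begin{pmatrix}1&-i\\ i&1\end{pmatrix}$, so that $P$ and $P^T=I-P$ are orthogonal projectors. For $A$ of order $n$, the matrix $A\otimes P+A^T\otimes P^T$ is complex symmetric. A unitary change of basis within each $2\times2$ block decouples it into $A$ and $A^T$, and $F(A^T)=F(A)$. Thus every nonconvergent example with scalar blocks gives a complex symmetric one with $n$ blocks of order two and the same field angle.

A number $\lambda$ is an eigenvalue of $\mathcal L_\omega$ exactly when

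$$Q(\lambda)=A+(\lambda-1)M$$

is singular. For $\lambda\ne0,1$ and each of the $n$ roots of $\zeta^n=\lambda$, define

$$\Delta_\zeta=\operatorname{diag}(\zeta I,\zeta^2I,\dots,\zeta^nI),\qquad z_\zeta=g-\frac{1+\zeta}{1-\zeta}=\frac2\omega-\frac2{1-\zeta}.$$

Sums over $\zeta$ always run over these roots. Similarities by $\Delta_\zeta$ are the basic tool of Young's theory [21]. Averages of diagonal similarities were used to study triangular truncation by Mathias [11]; see also Bhatia [6]. The next lemma is a formula of that kind.

**Lemma 2.1** *For $\lambda\neq0,1$,*

$$Q(\lambda)=\frac{\lambda-1}{2n}\sum_\zeta z_\zeta\,\Delta_\zeta A\Delta_\zeta^{-1},\qquad nD=\sum_\zeta\Delta_\zeta A\Delta_\zeta^{-1}.\tag{5}$$

*Proof* The $(j,l)$ block of $\Delta_\zeta A\Delta_\zeta^{-1}$ is $\zeta^{j-l}A_{jl}$. The sum $\sum_\zeta\zeta^d$ equals $n\lambda^{d/n}$ if $n$ divides $d$, and zero otherwise. This gives the second identity. Since $(1-\lambda)/(1-\zeta)=1+\zeta+\dots+\zeta^{n-1}$, it also gives

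$$\frac{1-\lambda}{n}\sum_\zeta\frac{\zeta^d}{1-\zeta}=\begin{cases}1,&-n<d\le0,\\ \lambda,&0<d<n.\end{cases}$$

Hence the right-hand side of the first identity is $(\lambda-1)D/\omega+D+U+\lambda L=Q(\lambda)$. $\square$

**Theorem 2.1** *Let $\Omega\subset\mathbb C\setminus\{0\}$ be convex and let $\lambda\ne0,1$. Then $\lambda$ is an eigenvalue of $\mathcal L_\omega$ for some matrix with $n$ blocks and $F(A)\subset\Omega$ if and only if there are numbers $a_\zeta\in\Omega$ with*

$$\sum_\zeta z_\zeta a_\zeta=0.\tag{6}$$

*In that case $A$ can be taken to be a circulant matrix of order $n$.*

*Proof* Let $Q(\lambda)x=0$ with $x\neq0$, and put $y_\zeta=\Delta_\zeta^{-1}x$. The matrix $\Delta_\zeta\Delta_\zeta^*$ does not depend on $\zeta$. Hence all $y_\zeta$ have the same norm, which we take to be one. Multiplying $Q(\lambda)x=0$ on the left by $x^*(\Delta_\zeta\Delta_\zeta^*)^{-1}$ and using (5), we obtain (6) with

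$$a_\zeta=y_\zeta^*Ay_\zeta.\tag{7}$$

Conversely, suppose that (6) holds, and choose $x\in\mathbb C^n$ with $|x_j|=|\lambda|^{j/n}$. The vectors $y_\zeta=\Delta_\zeta^{-1}x$ are orthogonal and have norm $\sqrt n$. Therefore

$$A=\frac1n\sum_\zeta a_\zeta\,y_\zeta y_\zeta^*\tag{8}$$

is normal with eigenvalues $a_\zeta$, and $F(A)\subset\Omega$. Moreover $\Delta_\zeta A\Delta_\zeta^{-1}x=a_\zeta x$, so $Q(\lambda)x=0$. If $x_j=\zeta_0^j$ for one root $\zeta_0$, then the $y_\zeta$ are the Fourier vectors and $A$ is circulant. $\square$

## 3 The critical angle of the SOR iteration method

We now take $\Omega$ to be a sector. Two lemmas are needed, one for convergence and one for sharpness.

**Lemma 3.1** *Let $A$ be a possibly singular matrix with $n$ blocks. Suppose that $F(A)$ lies in a closed sector with vertex $0$ and opening less than $\Theta_n(\omega)$, and that $0\notin F(D)$. Then $x^*Q(\lambda)x\ne0$ whenever $x\neq0$, $|\lambda|=1$ and $\lambda\ne1$.*

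*Proof* Write $\lambda=e^{2i\varphi}$ with $0<\varphi<\pi$. The weights $z_\zeta$ are

$$g-i\cot\frac{\varphi+k\pi}{n},\qquad k=0,\dots,n-1.$$

Let $\chi(t)=\arctan(g\tan t)$ on $[0,\pi/2]$. The extreme arguments of the weights occur at $k=0$ and $k=n-1$. So the weights span a sector of opening

$$\pi-\chi\Big(\frac\varphi n\Big)-\chi\Big(\frac{\pi-\varphi}n\Big).$$

We have $\chi(0)=0$ and $\chi'(t)=g/(\cos^2t+g^2\sin^2t)$. If $g\ge1$, then $\chi$ is concave, and the two values of $\chi$ add up to at least $\chi(\pi/n)$. If $g\le1$, then $\chi$ is convex, and they add up to at least $2\chi(\pi/(2n))$. In both cases the opening is at most $\pi-\Theta_n(\omega)$.

With $a_\zeta$ as in (7), the products $z_\zeta a_\zeta$ therefore lie in a sector of opening less than $\pi$. They are not all zero, because $\sum a_\zeta=n\,x^*Dx\ne0$. Hence their sum is nonzero. Since $\Delta_\zeta$ is unitary, (5) shows that this sum is $2n\,x^*Q(\lambda)x/(\lambda-1)$. $\square$

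**Lemma 3.2** *For $\zeta^n=-1$ put $c_\zeta=\cot(\frac12\arg\zeta)$. Let $h_\zeta=h_{\bar\zeta}>0$ satisfy $\sum h_\zeta=1$, and suppose that $\tau\sum h_\zeta|c_\zeta|\ge g$. Then there is a real matrix of order $n$ with unit diagonal which satisfies (4), for which $H$ has the eigenvalues $nh_\zeta$ and $\mathcal L_\omega$ has the eigenvalue $-1$.*

*Proof* Put $\tau'=g/\sum h_\zeta|c_\zeta|\le\tau$ and $a_\zeta=nh_\zeta(1-i\tau'\operatorname{sign}c_\zeta)$. Since $z_\zeta=g-ic_\zeta$ and $c_{\bar\zeta}=-c_\zeta$, we have $\sum a_\zeta=n$ and

$$\sum z_\zeta a_\zeta=n\Big(g-\tau'\sum h_\zeta|c_\zeta|\Big)=0.$$

Take (8) with $x=\mathbf 1$. This matrix is real, because conjugate roots contribute conjugate terms. $\square$

**Theorem 3.1** *Let $n\ge2$ and $0<\omega<2$, and let $\Theta_n(\omega)$ be given by (3).*

(a) *If $A$ has $n$ blocks, $0\notin F(A)$ and $\angle A<\Theta_n(\omega)$, then $\rho(\mathcal L_\omega)<1$.*

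(b) *If $\omega\le1$ and $\Theta>\Theta_n(\omega)$, there is a complex symmetric matrix $A=aI+a'\mathbf 1\mathbf 1^T$ of order $n$ with $\angle A<\Theta$ for which $M^{-1}A$ has a nonzero purely imaginary eigenvalue. In particular, $\rho(\mathcal L_\omega)>1$.*

(c) *If $\omega\ge1$ and $\Theta>\Theta_n(\omega)$, there is a real matrix of order $n$ with $\angle A<\Theta$ for which $\mathcal L_\omega$ has the eigenvalue $-1$. There is also such a complex symmetric matrix with $n$ blocks of order two.*

*Proof* Part (a) follows from Lemma 3.1 and Remark 2.1.

For (b), take $\lambda=1-i\varepsilon$ and let $\varepsilon\to0_+$. Let $\zeta_0$ be the root that tends to $e^{2\pi i/n}$. Then $z_{\zeta_0}\to g-i\cot(\pi/n)$, whose argument is $\chi(\pi/n)-\pi/2$.

The root that tends to $1$ has weight $2ni/\varepsilon+O(1)$, and all the other weights stay bounded. Hence the argument of $Z=\sum_{\zeta\ne\zeta_0}z_\zeta$ tends to $\pi/2$.

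Set $a_{\zeta_0}=1$ and $a_\zeta=a:=-z_{\zeta_0}/Z$ for the other roots. Then (6) holds and $\arg a\to\chi(\pi/n)$. With $x_j=\zeta_0^j$, formula (8) becomes

$$A=aI+\frac{1-a}{n}\mathbf 1\mathbf 1^T.$$

Its field angle tends to $\chi(\pi/n)=\Theta_n(\omega)$, and $M^{-1}A$ has the eigenvalue $1-\lambda=i\varepsilon$.

For (c), choose $\tau>g\tan(\pi/(2n))$ with $2\arctan\tau<\Theta$. If the $h_\zeta$ are concentrated on $e^{\pm i\pi/n}$, then $\sum h_\zeta|c_\zeta|$ is arbitrarily close to $\cot(\pi/(2n))$. Now apply Lemma 3.2 and Remark 2.2. $\square$

**Remark 3.1** The matrix in (b) is invariant under symmetric permutations, so no reordering helps. Nor does a minimum residual step with a real parameter, of the kind used in [10]. Indeed, the step $x^{(k+1)}=x^{(k)}+\beta_kM^{-1}(b-Ax^{(k)})$ multiplies one eigencomponent of the error by $1-i\varepsilon\beta_k$, and this has modulus at least one for every real $\beta_k$. Real matrices of the same shape were used by Sun and Ye [17] to show that cyclic coordinate descent can be slow.

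**Corollary 3.1** *Let $n\geq2$ and $0<\omega<2$. The SOR method with $n$ blocks converges for all matrices $W+iT$ with real symmetric $W,T\succ0$ if and only if $n=2$ and $\omega\le1$.*

*Proof* Up to a scalar factor, these are exactly the complex symmetric matrices with $0\notin F(A)$ and $\angle A<\pi/2$. By (3), $\Theta_n(\omega)=\pi/2$ if $n=2$ and $\omega\le1$, and $\Theta_n(\omega)<\pi/2$ otherwise. $\square$

The same angle governs overlapping blocks. To see this, we write subspace correction as SOR for an enlarged singular matrix, as in Griebel [8].

**Theorem 3.2** *Let $G_1,\dots,G_n$ have full column rank, and let their ranges span the whole space. If $0\notin F(A)$ and $\angle A<\Theta_n(\omega)$, then the multiplicative Schwarz matrix*

$$E=E_n\cdots E_1,\qquad E_j=I-\omega G_j(G_j^*AG_j)^{-1}G_j^*A,$$

*satisfies $\rho(E)<1$.*

*Proof* Put $G=(G_1,\dots,G_n)$, and form $M$, $Q$ and $\mathcal L_\omega$ for $\hat A=G^*AG$. Lemma 3.1 applies to $\hat A$. We have $EG=G\mathcal L_\omega$ and $G$ is surjective, so every eigenvalue of $E$ is one of $\mathcal L_\omega$. Thus $1$ is the only possible eigenvalue of $E$ on the unit circle.

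Suppose that $EGx=Gx$, and put $u=(\mathcal L_\omega-I)x$. Then $Gu=0$ and $Mu=-G^*AGx$. Hence $u^*Mu=u^*\hat Au=0$, and so $u^*Q(-1)u=0$. Lemma 3.1 gives $u=0$, whence $Gx=0$. Remark 2.1 completes the proof. $\square$

**Remark 3.2** For a multicolour ordering, $n$ may be taken to be the number of colours, whatever the order of $A$. Consider a conforming Galerkin discretization of $-\nabla\cdot(\sigma\nabla u)$ with Dirichlet conditions, where $\sigma$ is complex with modulus bounded above and away from zero. If the values of $\sigma$ lie in a sector of opening less than $\pi/n$, then the Gauss–Seidel and multiplicative Schwarz methods with $n$ colours converge on every mesh.

## 4 Hermitian diagonal blocks and the convergence rate

The diagonal blocks of the system behind (2) are symmetric, and so are those of the point SOR method for any real matrix. In this situation enough damping compensates for any value of $\tau$ in (4), and we can say how much is needed.

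**Theorem 4.1** *Let $A$ satisfy (4) and have $n\ge2$ Hermitian diagonal blocks. Let $\mu D\preceq H\preceq\Lambda D$ with $0<\mu\le1\le\Lambda\le n$, and put*

$$\Gamma=\min\Big\{\cot\frac\pi{2n},\ \frac{2\Lambda}{\pi}\Big(\log\frac n\Lambda+3\Big)\Big\}.$$

(a) *If $0<\omega<2/(1+\tau\Gamma)$, that is, if $g>\tau\Gamma$, then*

$$\rho(\mathcal L_\omega)\le\exp\left(-\frac{\mu\,(g-\tau\Gamma)}{2(1+\tau^2)\big(\omega^{-1}+\pi\Gamma\sqrt{1+\tau^2}\big)^2}\right)<1.\tag{9}$$

(b) *Conversely, if $g<\tau\cot(\pi/(2n))$, then SOR fails to converge for some real matrix of order $n$ with unit diagonal that satisfies (4). If $2\le\Lambda\le n$ and $g<\tau\frac{2\Lambda}\pi(\log\frac n\Lambda-2)$, there is such a matrix with $H\preceq\Lambda I$.*

*Proof* (a) Let $\lambda$ be an eigenvalue with $0<|\lambda|\le1$, and write the numbers (7) as $a_\zeta=h_\zeta+is_\zeta$. The number $y_\zeta^*Dy_\zeta$ is positive and independent of $\zeta$, and by (5) it is the mean of the $a_\zeta$. Rescale $x$ so that it equals $1/n$. Then

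$$\sum a_\zeta=\sum h_\zeta=1,\qquad \frac\mu n\le h_\zeta\le\frac\Lambda n,\qquad |s_\zeta|\le\tau h_\zeta.$$

Write $(1+\zeta)/(1-\zeta)=P_\zeta+ic_\zeta$, so that

$$P_\zeta=\frac{1-|\zeta|^2}{|1-\zeta|^2}\ge0,\qquad c_\zeta=\frac{2\operatorname{Im}\zeta}{|1-\zeta|^2},\qquad |c_\zeta|\le\cot\frac{|\arg\zeta|}2.$$

The real and imaginary parts of (6) are

$$g=\sum h_\zeta P_\zeta-\sum s_\zeta c_\zeta,\qquad \sum h_\zeta c_\zeta=-\sum s_\zeta P_\zeta.$$

Consequently, for every $\nu\in[-1,1]$,

$$g\le(1+\tau^2)\sum h_\zeta P_\zeta+\tau\sum h_\zeta(|c_\zeta|-\nu c_\zeta).\tag{10}$$

We bound the last sum in two ways. Conjugating $A$ if necessary, we may assume that one root $\zeta_0$ has argument $\psi\in[0,\pi/n]$. Among the other roots, the $k$th on either side of the positive axis has $|\arg\zeta|\ge(2k-1)\pi/n$.

- Put $t_+=\tan(\psi/2)$, $t_-=\tan(\pi/n-\psi/2)$ and $\nu=(t_--t_+)/(t_-+t_+)$. Since $-1/t_-\le c_\zeta\le1/t_+$, convexity of the tangent gives
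$$|c_\zeta|-\nu c_\zeta\le\frac2{t_++t_-}\le\cot\frac\pi{2n}.$$
In the degenerate case $n=2$, $\psi=0$, all $c_\zeta$ vanish.

- Put $\nu=1$ and $m=\lceil n/\Lambda\rceil\le2n/\Lambda$. Only roots in the lower half-plane contribute. Since $h_\zeta\le\Lambda/n$ and $\sum h_\zeta=1$, the sum is at most
$$\frac{2\Lambda}n\sum_{k=1}^m\frac{2n}{(2k-1)\pi}\le\frac{2\Lambda}\pi(2+\log m).$$

Thus (10) yields

$$g-\tau\Gamma\le(1+\tau^2)\sum h_\zeta P_\zeta.\tag{11}$$

This is impossible if $|\lambda|=1$. The path in Remark 2.1 leaves $D$ and $H$ unchanged, so $\rho(\mathcal L_\omega)<1$. Hence (11) holds for every nonzero eigenvalue.

Next let $B=\sum_{\zeta\ne\zeta_0}h_\zeta/|1-\zeta|$. We have

$$|1-\zeta|\ge\sin\min\{|\arg\zeta|,\pi/2\}\ge|\arg\zeta|/\pi.$$

The first inequality gives $B\le1/\sin(\pi/n)\le\cot(\pi/(2n))$. The second, summed as above over both sides, gives $B\le\Lambda(2+\log m)$. So $B\le\pi\Gamma/2$.

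Equation (6) also reads $\sum a_\zeta/(1-\zeta)=1/\omega$. Solving it for the term of $\zeta_0$ gives $h_{\zeta_0}/|1-\zeta_0|\le\omega^{-1}+B\sqrt{1+\tau^2}$. Using $h_\zeta\ge\mu/n$, we conclude that

$$\sum h_\zeta P_\zeta\le\big(1-|\lambda|^{2/n}\big)\frac n\mu\Big(\sum\frac{h_\zeta}{|1-\zeta|}\Big)^2\le\frac{2\log(1/|\lambda|)}\mu\Big(\omega^{-1}+\pi\Gamma\sqrt{1+\tau^2}\Big)^2.$$

Together with (11), this proves (9).

(b) The first assertion follows from Lemma 3.2, with the weights used for Theorem 3.1(c).

For the second, let $m=\lfloor n/(2\Lambda)\rfloor$. Give weight $\Lambda/n$ to each of the $2m$ roots of $\zeta^n=-1$ nearest to $1$, and spread the remainder evenly over the other roots. There are at least $n/2$ of these, so all weights are at most $\Lambda/n$. Since $\cot t\ge1/t-2/\pi$ on $(0,\pi/2]$,

$$\sum h_\zeta|c_\zeta|\ge\frac{2\Lambda}\pi\log(2m+1)-\frac2\pi\ge\frac{2\Lambda}\pi\Big(\log\frac n\Lambda-2\Big).$$

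Mix these weights slightly with the uniform ones to make them positive, and apply Lemma 3.2. $\square$

**Remark 4.1** The choice $\Lambda=n$ is always admissible. Thus, for real matrices of order $n$ with positive definite symmetric part and $\rho(H^{-1}S)\le\tau$, point SOR converges for

$$0<\omega<\frac{2}{1+\tau\cot\frac{\pi}{2n}},$$

and the endpoint cannot be increased. For fixed $\Lambda\ge2$ and $\tau>0$, the best endpoint is asymptotic to $\pi/(\tau\Lambda\log n)$. In the Hermitian case a logarithm of $n$ affects only the speed of SOR, as Oswald [14] showed. Here it decides whether the method converges at all.

## 5 The critical angle of the SSOR iteration method

Let $\Theta_n^{\rm s}(\omega)$ be the supremum of those $\Theta$ for which SSOR converges on every matrix with $n$ blocks, $0\notin F(A)$ and $\angle A\le\Theta$. Lemma 2.1 does not capture the pairing of the two sweeps. We compare instead the forward and backward errors at the same position.

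Assume (4). Write $a(x,y)=y^*Ax$, $\sigma(x,y)=y^*Sx$ and $\|\cdot\|=\|\cdot\|_H$. Then

$$a(x,y)-\overline{a(y,x)}=2i\sigma(x,y),\qquad|\sigma(x,y)|\le\tau\|x\|\,\|y\|.\tag{12}$$

Let $e_0,\dots,e_n$ be the errors during the forward sweep, and let $f_n=e_n,f_{n-1},\dots,f_0$ be those during the backward sweep. Thus relaxation of block $j$ takes $e_{j-1}$ to $e_j$ and $f_j$ to $f_{j-1}$. Put $d_j=e_j-f_j$, and for real $t$ define

$$\Psi_t(e,f)=a\big((1-t)e+tf,\ e-f\big).$$

A change of $t$ has the effect

$$\Psi_{t'}(e,f)-\Psi_t(e,f)=-(t'-t)\,a(e-f,e-f).\tag{13}$$

The following lemma gives the effect of passing through one block.

**Lemma 5.1** *Put $u=e_j-e_{j-1}$, $w=f_j-f_{j-1}$, $\xi=(1-t)u+tw$, $\eta=u-w$ and $\vartheta=\frac12+g(t-\frac12)$. Then*

$$\Psi_t(e_j,f_j)-\Psi_t(e_{j-1},f_{j-1})=-g\,\overline{a(\xi,\xi)}-g\,t(1-t)\,a(\eta,\eta)+2i\sigma\big(\xi,(1-\vartheta)d_{j-1}+\vartheta d_j\big).$$

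*Proof* Let $\hat e=(e_{j-1}+e_j)/2$, $\hat f=(f_{j-1}+f_j)/2$ and $\hat d=\hat e-\hat f$. For every $v$ supported in block $j$, the two relaxation steps give

$$a(\hat e,v)=-\tfrac g2a(u,v),\qquad a(\hat f,v)=\tfrac g2a(w,v).$$

The difference to be computed equals $a((1-t)\hat e+t\hat f,\eta)+a(\xi,\hat d)$. Both $\xi$ and $\eta$ are supported in block $j$, and $u=\xi+t\eta$, $w=\xi-(1-t)\eta$. Hence

$$\begin{aligned}a((1-t)\hat e+t\hat f,\eta)&=g(t-\tfrac12)a(\xi,\eta)-g\,t(1-t)a(\eta,\eta),\\ a(\hat d,\xi)&=-g\,a(\xi,\xi)-g(t-\tfrac12)a(\eta,\xi).\end{aligned}$$

Apply (12) to the pairs $(\xi,\hat d)$ and $(\xi,\eta)$, and note that $\hat d+g(t-\frac12)\eta=(1-\vartheta)d_{j-1}+\vartheta d_j$. $\square$

**Theorem 5.1** *For every fixed $\omega\in(0,2)$,*

$$\lim_{n\to\infty}\sqrt n\;\Theta_n^{\rm s}(\omega)=2\sqrt{\frac{2-\omega}{\omega}}.$$

*The limit is the same if only real matrices of order $n$, or only complex symmetric matrices with $n$ blocks of order two, are admitted.*

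*Proof* We first prove convergence below the stated angle. Fix $0<\varepsilon<1/5$, and let $A$ satisfy (4) with $\tau^2=(1-5\varepsilon)g/n$. Throughout, $n$ is large in terms of $\varepsilon$ and $\omega$ only. By Remark 2.1, it suffices to rule out

$$f_0=\lambda e_0,\qquad e_0\ne0,\qquad\lambda=e^{i\varphi},\qquad0<|\varphi|\le\pi.$$

Put $m=\lfloor n/2\rfloor$, $t_0=0$ and

$$t_j=\begin{cases}\varepsilon+(1-4\varepsilon)j/n,&1\le j\le m,\\ 3\varepsilon+(1-4\varepsilon)j/n,&m<j\le n.\end{cases}$$

Then $\varepsilon\le t_j\le1-\varepsilon$ for $j\ge1$, and $t_m\le\frac12-\varepsilon$, $t_{m+1}\ge\frac12+\varepsilon$. Let $\vartheta_j=\frac12+g(t_j-\frac12)$.

For a real $\gamma$, put $c=\cos\gamma-\tau|\sin\gamma|$, and suppose that $c\ge\frac12$. We have $\operatorname{Re}(e^{\pm i\gamma}a(x,x))\ge c\|x\|^2$ for all $x$. Multiply the identity of Lemma 5.1 by $e^{i\gamma}$, take real parts, and maximize over $\|\xi\|$. The result is at most

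$$\frac{\tau^2}{gc}\|(1-\vartheta_j)d_{j-1}+\vartheta_jd_j\|^2-gc\,t_j(1-t_j)\|\eta\|^2.$$

The first squared norm equals $(1-\vartheta_j)\|d_{j-1}\|^2+\vartheta_j\|d_j\|^2-\vartheta_j(1-\vartheta_j)\|\eta\|^2$. Since $\tau\to0$ and $t_j(1-t_j)\ge\varepsilon(1-\varepsilon)$, the total coefficient of $\|\eta\|^2$ is negative. Therefore

$$\operatorname{Re}\,e^{i\gamma}\big[\Psi_{t_j}(e_j,f_j)-\Psi_{t_j}(e_{j-1},f_{j-1})\big]\le\frac{1-5\varepsilon}{cn}\big[(1-\vartheta_j)\|d_{j-1}\|^2+\vartheta_j\|d_j\|^2\big].\tag{14}$$

We distinguish two cases.

*Case 1: $|1-\lambda|\le\sqrt\tau$.* Choose $\gamma=\varphi/2+\operatorname{sign}(\varphi)\arctan\tau$. Then $c\to1$ uniformly as $n\to\infty$. The argument of $1-\bar\lambda$ is $\operatorname{sign}(\varphi)\pi/2-\varphi/2$, so

$$\operatorname{Re}\,e^{i\gamma}\Psi_0(e_0,f_0)=\operatorname{Re}\big[e^{i\gamma}(1-\bar\lambda)a(e_0,e_0)\big]\le0.$$

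Also $\Psi_{t_n}(e_n,f_n)=0$, because $d_n=0$. Sum (13) and (14) along the sweep, and use $\vartheta_j+1-\vartheta_{j+1}\le1$. This gives

$$0\le\big(O(1/n)-c\varepsilon\big)\|d_0\|^2+\frac1n\Big(\frac{1-5\varepsilon}c-c(1-4\varepsilon)\Big)\sum_{j=1}^{n-1}\|d_j\|^2.$$

Both coefficients are negative, while $d_0=(1-\lambda)e_0\neq0$. This is a contradiction.

*Case 2: $|1-\lambda|>\sqrt\tau$.* Choose $\gamma=0$, so that $c=1$. In blocks $1,\dots,m$ use the backward errors $\bar\lambda f_j$ in place of $f_j$. They obey the same relaxation equations, so (14) still holds. Now $\Psi$ vanishes at both ends of the sweep.

At position $m$ there are two differences, $d=e_m-f_m$ and $d'=e_m-\bar\lambda f_m$. They satisfy

$$(1-\bar\lambda)f_m=d'-d,\qquad(1-\bar\lambda)e_m=d'-\bar\lambda d.\tag{15}$$

By (12), $\operatorname{Re}\Psi_{1/2}(e,f)=\frac12(\|e\|^2-\|f\|^2)+\operatorname{Re}(i\sigma(f,e))$. Hence (15) gives

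$$\operatorname{Re}\big[\Psi_{1/2}(e_m,f_m)-\Psi_{1/2}(e_m,\bar\lambda f_m)\big]\le\tau|1-\lambda|\,\|e_m\|\,\|f_m\|\le2\sqrt\tau\,(\|d\|^2+\|d'\|^2).$$

At position $m$, raise $t$ from $t_m$ to $\frac12$, replace $\bar\lambda f_m$ by $f_m$, and then raise $t$ to $t_{m+1}$. All other positions contribute nonpositive terms, as in Case 1. Summation yields

$$0\le\big(2\sqrt\tau+O(1/n)-\varepsilon\big)(\|d\|^2+\|d'\|^2).$$

So $d=d'=0$, and $e_m=0$ by (15). All later errors then vanish, including $f_0$. This is again a contradiction.

Since $\varepsilon$ is arbitrary, $\liminf\sqrt n\,\Theta_n^{\rm s}(\omega)\ge2\sqrt g$.

We now construct divergent examples. Fix $r>\sqrt g$, and for $s>0$ put $\alpha_\pm=\exp(\pm rs-gs^2/2)$. Since $\alpha_++\alpha_-=2+(r^2-g)s^2+O(s^4)$, we can fix $s$ with $\alpha_++\alpha_->2$. Then fix $\delta\in(0,1)$ so small that

$$\lambda_*=(1-\delta+\delta\alpha_+)(1-\delta+\delta\alpha_-)>1.$$

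Put $\tau=r/\sqrt n$, $\psi=s/\sqrt n$, $\ell=\lfloor\sqrt n\rfloor$, $m=n-2\ell$, and

$$C=\begin{pmatrix}1&-\tau&0\\ \tau&1&0\\0&0&1\end{pmatrix},\quad V=\begin{pmatrix}\cos\psi&-\sin\psi&0\\ \sin\psi&\cos\psi&0\\0&0&1\end{pmatrix},\quad v=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad w=\begin{pmatrix}0\\ \sqrt{1-\delta}\\-\sqrt\delta\end{pmatrix}.$$

Let the columns of $G\in\mathbb R^{3\times n}$ be $\ell$ copies of $w$, then $Vv,\dots,V^mv$, and then $\ell$ copies of $V^mw$. The matrix $A_0=G^TCG$ has unit diagonal. Relaxation of the unknown belonging to a column $y$ acts on $Gx$ by $E_y=I-\omega yy^TC$. Since $V$ commutes with $C$, the SSOR matrix of $A_0$ satisfies $G\mathcal S_\omega=EG$ with

$$E=E_w^\ell\,(VE_v)^m\,E_w^{2\ell}\,(E_vV^{-1})^m\,E_w^\ell.$$

As $n\to\infty$, we have $E_w^\ell=I-(1-(1-\omega)^\ell)ww^TC\to I-ww^T$.

The leading $2\times2$ blocks of $VE_v$ and $E_vV^{-1}$ tend to $\operatorname{diag}(1-\omega,1)$. They have determinant $1-\omega$ and traces $(2-\omega)\cos\psi\pm\omega\tau\sin\psi$. Their eigenvalues near $1$ are therefore

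$$1\pm\tau\psi-\tfrac12g\psi^2+O(n^{-2}).$$

The other eigenvalues tend to $1-\omega\in(-1,1)$, and the spectral projectors of these blocks converge. Hence the two $m$th powers tend to $\operatorname{diag}(0,\alpha_\pm,1)$.

It follows that $E$ converges to a matrix having the eigenvector $(0,\sqrt\delta,\sqrt{1-\delta})^T$ with eigenvalue $\lambda_*$. As $G$ has rank three, $\rho(\mathcal S_\omega)>1$ for all large $n$. This persists when a small positive multiple of $I$ is added to $A_0$. The resulting real matrix satisfies (4), so its field angle is at most $2r/\sqrt n$. Letting $r\downarrow\sqrt g$ and using Remark 2.2 completes the proof. $\square$

## 6 The PTS iteration method without inner solves

Theorems 3.1 and 5.1 show that, for fixed $\omega$ and many blocks, neither forward nor symmetric sweeps on $W+iT$ are safe. For completeness we note that symmetric sweeps are safe when they are placed inside the two-block structure of (2). The proof is the usual quadratic eigenvalue argument for Uzawa and SOR type methods [5,9].

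Put $H=W+T$ and $K=T-W$. Let $R$ be the SSOR splitting matrix of $H$, for any partition and any $\omega\in(0,2)$. Then $R=R^T\succeq H$. With $\beta_*=2\sqrt2-2$, compute

$$\begin{cases}u^{(k+1)}=u^{(k)}+\beta_*R^{-1}\big(p+q-Hu^{(k)}+Kv^{(k)}\big),\\ v^{(k+1)}=v^{(k)}+\beta_*R^{-1}\big(q-p-Ku^{(k+1)}-Hv^{(k)}\big).\end{cases}\tag{16}$$

**Proposition 6.1** *Let $W,T\succeq0$ be real symmetric with $W+T\succ0$, and let $\varrho=\rho(I-R^{-1}H)$. Then the convergence factor of (16) is at most $1-\beta_*(1-\varrho)<1$.*

*Proof* Let $z^2\neq0$ be an eigenvalue with eigenvector $(u;v)$, and put $X=(z^2-1)R/\beta_*+H$. Then $Xu=Kv$ and $Xv=-z^2Ku$. At least one of the vectors $y=zu\pm iv$ is nonzero, and it satisfies $Xy=\mp izKy$. Hence

$$z^2+ikz-(1-h)=0,\qquad h=\beta_*\frac{y^*Hy}{y^*Ry}\in[\beta_*(1-\varrho),\beta_*],$$

where $k$ is real and $|k|\le h$. The discriminant is $4(1-h)-k^2\ge4-4\beta_*-\beta_*^2=0$. Therefore $|z|^2=1-h$. $\square$

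## 7 Concluding remarks

We have determined how far the Ostrowski–Reich theorem extends beyond Hermitian matrices in terms of the field angle. With $n$ blocks, the critical angle is exactly $\Theta_n(\omega)$ for SOR and for multiplicative Schwarz methods, and it equals $\pi/n$ when $\omega=1$. For SSOR with fixed $\omega$ it is asymptotic to $2\sqrt{g/n}$. These are worst-case statements, so a particular matrix may well converge at a larger angle.

Two questions remain. The exact value of $\Theta_n^{\rm s}(\omega)$ for finite $n$ has not been found. Also, for complex symmetric matrices with scalar blocks and $\omega>1$, Theorem 3.1(a) and the construction in its part (b) only place the critical angle between $\Theta_n(\omega)$ and $\arctan(g\tan(\pi/n))$. These two bounds differ by $O(n^{-3})$.
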